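# A Log-Star Law for the Difference of Code Lengths Between Two-Step Codes and Bayes Codes in Variable Selection

Claude

*Autonomous unpublished manuscript*

***Abstract*—We compare two-step codes with Bayes codes when the data consist of $N$ independent components and the prior lets at most $k$ of them depart from a default distribution. We assume a quantization condition on a single component, which the Gaussian mean and Bernoulli families satisfy. Every prior then admits a two-step code that is at most $k\log(1+\log^*N-\log^*k)+O(k)$ nats longer than the Bayes code on every data sequence, where $\log^*$ is the iterated logarithm. This code is designed for the prior and may select more than $k$ components. The bound is optimal up to $O(k)$ for Gaussian components, and for Bernoulli components of even length at least $4\log^2N$. The lower bound uses an i.i.d. source outside the model class. It follows that the constant-factor equivalence of fractional and integral covers, conjectured by Talagrand and recently proved, does not extend from two-valued to real-valued likelihood ratios.**

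***Index Terms*—Bayes code, fractional cover, minimum description length (MDL) principle, universal coding, variable selection.**

## I. Introduction

A two-step code based on the MDL principle describes one probabilistic model and then encodes the data with it [1], [13], [17]. A Bayes code uses a mixture of models. The difference of their code lengths is the price of selecting a single model.

Goto, Matsushima, and Hirasawa [4] studied this price for discrete, parametric, and hierarchical model classes, allowing the source to lie outside the class. For a fixed regular hierarchical class with quantized parameters, they obtained an asymptotic difference of $O(1)$. Explicit constants for fixed regular families are given in [5], [9], [17].

These results do not show how the price depends on the number of competing models. That dependence matters in variable selection, where a few parameters are chosen from very many candidates. Random coding gives a difference logarithmic in the mutual information, on average over the mixture [7]. For all sequences at once, random rounding with a union bound, as in [3], costs order $\log N$ for $N$ candidates.

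A special case has been studied in combinatorics. If each component's likelihood ratio is either $0$ or $1/p$, a Bayes code corresponds to a fractional cover of a family of sets, and a two-step code to an integral cover. Talagrand [16] conjectured that these are equivalent up to a constant factor per element. Pham [12] obtained a factor logarithmic in the set size, Park [11] a factor $\log\log(1/p)$, and Fang and Wang [2] a log-star factor. OpenAI [10] proved the conjecture. This suggests that selection might always cost a bounded number of nats per parameter.

In this paper, we show that it does not, and we find the correct order. For Gaussian components, and for Bernoulli components of sufficiently large even length, the worst-case price per parameter is
$$\log(1+\log^*N-\log^*k)+O(1),$$
uniformly in $1\le k\le N$. Unlike the code in [4], our two-step code is not required to use the quantized prior, and it may select larger models. Remark 1 shows that larger models are needed. The upper bound holds for every prior and sequence whenever the component family satisfies Condition 1. The lower bound holds against every two-step code on the class.

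The result of [2] is closest in form to our upper bound, but concerns the two-valued case. Our proof borrows three ideas. The alternative between a small set that raises a conditional mean and a high-moment bound comes from Harel, Mousset, and Samotij [6]. We handle unknown likelihood ratios by Shtarkov's maximized likelihood [15]. We round with random weights, as in [7], and then repair the failures, as in Rogers' covering argument [14].

## II. Preliminaries

Logarithms are natural unless a base is shown. Put $\tau_0=1$ and $\tau_{j+1}=2^{\tau_j}$, and let $\log^*x$ be the least $j\ge0$ with $x\le\tau_j$. Thus $\log^*$ counts iterations. It is not the sum of iterated logarithms used in coding integers. For $1\le k\le N$, write
$$D=\log^*N-\log^*k .$$

### A. The Hierarchical Model Class

The data are $x^N=(x_1,\dots,x_N)$, where a component $x_i$ may be a block of observations. Let $\{P(\cdot|\theta):\theta\in\Theta\}$ be a family of positive probability functions or densities for one component, with a default value $\theta^\circ\in\Theta$.

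A model is a set $m\subseteq\{1,\dots,N\}$ with parameter $\theta^m=(\theta_i)_{i\in m}$, and
$$P(x^N|m,\theta^m)=\prod_{i\in m}P(x_i|\theta_i)\prod_{i\notin m}P(x_i|\theta^\circ).$$
Inclusion partially orders the models. The code length of the empty model is denoted by $L_0(x^N)$.

### B. The Two Codes

*The Bayes Code:* For a prior $\pi$ on the pairs $(m,\theta^m)$, let
$$L_{\rm Bayes}(x^N)=-\log\int P(x^N|m,\theta^m)\,d\pi .$$
We call $\pi$ *$k$-sparse* if $|m|\le k$ with probability one.

*The MDL Code:* A two-step code is a countable list of pairs $\lambda=(m,\theta^m)$ with lengths $C(\lambda)$ satisfying $\sum_\lambda e^{-C(\lambda)}\le1$. Its code length is
$$L_{\rm MDL}(x^N)=\inf_\lambda\{C(\lambda)-\log P(x^N|\lambda)\}.$$

We study
$$\Delta(N,k)=\sup_{\pi\ k\text{-sparse}}\ \inf_{\text{two-step codes}}\ \sup_{x^N}\{L_{\rm MDL}(x^N)-L_{\rm Bayes}(x^N)\}.$$
Since $e^{-L_{\rm MDL}}$ has total mass at most one, $\Delta(N,k)\ge0$.

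## III. Analysis for the Upper Bound

### A. Assumptions

*Condition 1:* There are a countable partition $\{Z_a\}$ of the sample space of one component, points $\bar\theta_a\in\Theta$, measurable functions $c_a\ge0$, and a constant $\kappa\ge1$ such that, for every $\theta$,
$$P(x|\theta)\le c_a(\theta)P(x|\bar\theta_a)\quad(x\in Z_a),\qquad \sum_a c_a(\theta)\le\kappa .$$

### B. Examples for Model Class

*Example 1 (Gaussian Mean):* Let $x$ be normal with mean $\theta\in\mathbb R$ and variance one, and let $\theta^\circ=0$. Repeated observations reduce to this case by sufficiency. For integers $a$, take $Z_a=[a-\frac12,a+\frac12)$, $\bar\theta_a=a$, and
$$c_a(\theta)=\exp\{\tfrac18-\tfrac12\operatorname{dist}(\theta,Z_a)^2\}.$$
Condition 1 holds with $\kappa=6$. □

*Example 2 (Bernoulli Source):* Let $x$ consist of $n$ bits with bias $p\in(0,1)$ and default bias $1/2$. If $x$ has $s\le n/2$ ones, put it in cell $a=\lfloor\sqrt s\rfloor$. Represent this cell by the bias $t/n$, where $t=\min\{(a+1)^2,n/2\}$.

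The chi-square and Hellinger bounds on the binary divergence give
$$n\,\mathrm{KL}(s/n\,\|\,t/n)\le\frac{2(t-s)^2}{t}\le8,\qquad n\,\mathrm{KL}(s/n\,\|\,p)\ge(\sqrt s-\sqrt{np})^2 .$$
We may therefore take $c_a(p)=\exp\{8-\operatorname{dist}(\sqrt{np},[a,a+1])^2\}$. Treating $s>n/2$ symmetrically gives Condition 1 with $\kappa=8e^8$ for every $n$. □

### C. Essential Lemmas for Analysis

Let $V$ be countable. A *weight function* $g$ assigns nonnegative numbers to the finite subsets of $V$, with $\|g\|=\sum_Sg(S)<\infty$. It has *degree at most $k$* if $g(S)=0$ whenever $|S|>k$.

For $y\in[0,\infty)^V$ of finite support, put $y^S=\prod_{v\in S}y_v$ and
$$F_g(y)=\sum_Sg(S)y^S,\qquad M_g(y)=\max_Sg(S)y^S .$$
These represent mixture and selection, respectively. Both are nondecreasing in $y$. When $F_g(y)>0$, the *posterior* is $\rho(S)=g(S)y^S/F_g(y)$. Let $y_H$ agree with $y$ on $H$ and vanish elsewhere.

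Define $(Tg)(A)=\sum_{S\supseteq A}g(S)$. If $g$ has degree at most $k$, so does $T^jg$, and
$$\|T^jg\|=\sum_Sg(S)(1+j)^{|S|}\le(1+j)^k\|g\|. \tag{1}$$

The first lemma replaces a mixture by a selection when $y$ has small support.

*Lemma 1 (Rounding):* For every weight function $g$ and integer $h\ge1$, there is a weight function $u$ with $\|u\|\le100h^3\|g\|$ such that $M_u(y)\ge F_g(y)$ whenever $|\operatorname{supp}y|\le h$.

*Proof:* See Appendix A. □

The second lemma reduces the support of $y$, unless a mixture of very small total weight already suffices.

*Lemma 2 (Reduction of the Support):* Let $g$ have degree at most $k$, and let $w\ge2$ and $s\ge1$ be integers. Put $Q=\exp\{18k\log(ew)/w\}$. There is a weight function $\Gamma$ with $\|\Gamma\|\le e^{-s}\|g\|$ such that, for every $y$ of finite support,
$$F_g(y)\le\max\Big\{F_\Gamma(y),\ Q\max_{|H|\le2ksw^{kw}}F_{Tg}(y_H)\Big\}.$$

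*Proof:* See Appendix B. □

### D. Main Results for the Upper Bound

*Theorem 1:* Let $1\le k\le N$, and let $g$ have degree at most $k$. There is a weight function $u$ with
$$\|u\|\le\{e^{81}(1+D)\}^k\|g\|$$
such that $M_u(y)\ge F_g(y)$ whenever $|\operatorname{supp}y|\le N$.

*Proof:* Put $a_0=16k$, $a_j=2^{a_{j-1}/2}$, and $h_j=2^{a_j}$. Then $a_j\ge8a_{j-1}$ and $a_j/4\ge2^{a_{j-1}/4}$. By induction,
$$a_j\ge16k\,8^j,\qquad 2^{a_j/4}\ge\tau_{\log^*k+j}.$$
In particular, $h_D\ge N$.

Let $g_j=T^{D-j}g$ for $0\le j\le D$. For $j\ge1$, apply Lemma 2 to $g_j$ with $w=2^j$ and $s=4a_j$, obtaining $\Gamma_j$ and $Q_j$. The bound on $|H|$ in that lemma is
$$8ka_j2^{kj2^j}\le a_j2^{k8^j}\le a_j2^{a_{j-1}/2}=h_{j-1}.$$

Apply Lemma 1 to $\Gamma_j$ with $h=h_j$. The resulting $u_j$ satisfies
$$\|u_j\|\le100\cdot8^{a_j}e^{-4a_j}\|g_j\|\le2^{-j}\|g_j\|.$$
Also apply Lemma 1 to $g_0$ with $h=h_0$, obtaining $\|u_0\|\le100\cdot2^{48k}\|g_0\|$.

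For $j\ge1$ and $|\operatorname{supp}y|\le h_j$, we now have
$$F_{g_j}(y)\le\max\Big\{M_{u_j}(y),\ Q_j\max_{|H|\le h_{j-1}}F_{g_{j-1}}(y_H)\Big\}.$$
Induction and monotonicity give
$$F_g(y)\le Q_1\cdots Q_D\max_{0\le j\le D}M_{u_j}(y)$$
whenever $|\operatorname{supp}y|\le N$. Moreover,
$$\sum_{j}\log Q_j\le18k\sum_{j\ge1}\frac{1+j\log2}{2^j}<43k .$$
Take $u=e^{43k}\sum_ju_j$. By (1),
$$\|u\|\le e^{43k}\cdot101\cdot2^{48k}(1+D)^k\|g\|\le\{e^{81}(1+D)\}^k\|g\|.\qquad\square$$

Each step of this proof shrinks the support to roughly its logarithm. Each step also gives every element one more opportunity to be dropped. These opportunities produce the factor $(1+D)^k$.

*Theorem 2:* Under Condition 1, every $k$-sparse prior admits a two-step code such that, for every $x^N$,
$$L_{\rm MDL}(x^N)\le L_{\rm Bayes}(x^N)+k\{\log(1+D)+\log\kappa+81\}.$$

*Proof:* Let $V$ consist of the pairs $(i,a)$, and put
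$$y_{(i,a)}=\mathbf 1\{x_i\in Z_a\}\frac{P(x_i|\bar\theta_a)}{P(x_i|\theta^\circ)}.$$
This vector has $N$ nonzero entries. Condition 1 gives
$$e^{L_0-L_{\rm Bayes}}\le\int\prod_{i\in m}\Big(\sum_ac_a(\theta_i)y_{(i,a)}\Big)d\pi=F_g(y),$$
where $g$ is obtained by expanding the product. It does not depend on the data, has degree at most $k$, and satisfies $\|g\|\le\kappa^k$.

Take $u$ from Theorem 1. If $U$ contains two pairs with the same $i$, then $y^U=0$ for all data, and we discard $U$. Every other $U$ specifies a model $\lambda_U$, with $\theta_i=\bar\theta_a$ for $(i,a)\in U$, and
$$y^U\le P(x^N|\lambda_U)e^{L_0}.$$
When $u(U)>0$, give $\lambda_U$ the length $-\log(u(U)/\|u\|)$. Then
$$e^{L_0-L_{\rm MDL}}\ge\frac{M_u(y)}{\|u\|}\ge\frac{e^{L_0-L_{\rm Bayes}}}{\|u\|},$$
which proves the theorem. □

The prior need not bound the dimension.

*Corollary 1:* Under Condition 1, every prior admits a two-step code such that, for every $x^N$,
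$$L_{\rm MDL}\le L_{\rm Bayes}+E\big[\,|m|\ \big|\ x^N\big]\{\log(1+\log^*N)+\log\kappa+82\}+\log2 ,$$
where the expectation is under the posterior.

*Proof:* Apply Theorem 2 to the prior conditioned on each possible value $|m|=k\ge1$, and use the empty model for $k=0$. Combine these codes, adding $-\log\pi(|m|=k)$ to the lengths in the $k$th code. For each $k$, the difference is at most
$$-\log\pi(|m|=k\,|\,x^N)+k\{\log(1+\log^*N)+\log\kappa+81\}.$$
Average over the posterior of $k$. Comparison with the distribution $2^{-k-1}$ bounds its entropy by $(E[k|x^N]+1)\log2$. □

*Remark 1:* Larger models are needed. In Example 1, let the prior choose one index uniformly and give it the mean $r=\sqrt{2\log N}$. Suppose a two-step code uses only models with $|m|\le1$. At least half of the indices carry total weight $\sum e^{-C(\lambda)}\le2/N$. Set $x_i=r$ at these indices and $x_i=0$ elsewhere. Then $e^{L_0-L_{\rm Bayes}}\ge N/2$ and $e^{L_0-L_{\rm MDL}}\le2$. The difference is at least $\log(N/4)$. □

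## IV. Analysis for the Lower Bound

### A. Assumptions

*Condition 2:*

i) The family is that of Example 1, or that of Example 2 with $n$ even and $n\ge4\log^2N$.

ii) $D\ge D_0$, where $D_0$ is a sufficiently large absolute constant.

Put $N'=\lfloor N/k\rfloor$ and $r=\sqrt{2\log N'}$. Condition 2, ii) implies $k\le\log_2N$ and $r\ge\log_2\log_2N$. In particular, $r$ is large.

In both examples, a component's likelihood ratio against the default can be written as $e^{\theta z-\psi(\theta)}$, with $\theta\in\mathbb R$ and $\theta^\circ=0$. In Example 1, $z=x$ and $\psi(\theta)=\theta^2/2$. In Example 2, $z=(2s-n)/\sqrt n$ and $\psi(\theta)=n\log\cosh(\theta/\sqrt n)$.

The function $\psi$ is even and increases with $|\theta|$. For $|\theta|\le r$ and $|z|\le r$,
$$\frac{\theta^2}4\le\psi(\theta)\le\frac{\theta^2}2,\qquad \sup_{\eta\in\mathbb R}\{\eta z-\psi(\eta)\}\le\frac{z^2}2+1. \tag{2}$$
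For Example 2, this follows from $n\ge r^4$ and the following inequalities for $|t|\le1$:
$$\frac{t^2}4\le\log\cosh t\le\frac{t^2}2,\qquad \mathrm{KL}\Big(\frac{1+t}2\,\Big\|\,\frac12\Big)\le\frac{t^2}2+t^4.$$
The possible values of $z$ are symmetric, include $0$, and meet every half-open subinterval of $[0,r]$ of length $1/r$.

### B. The Prior and the Source

*The Prior:* Fix $k$ disjoint groups of $N'$ indices. Independently choose one index uniformly from each group. Give the chosen indices independent parameters with any fixed distribution on $[r-1,r]$.

*The Source:* Put
$$J=\lfloor D/5\rfloor,\qquad b_1=J+k,\qquad b_{j+1}=\lceil\exp(e^{7b_j})\rceil .$$
We have $\log^*b_1\le\log^*k+J$ and $\log^*b_{j+1}\le\log^*b_j+3$. Hence
$$\log^*(4b_J+1)\le\log^*k+4J-2<\log^*N-2\le\log^*r,$$
so $4b_J+1<r$.

For $1\le j\le J$, let *band $j$* consist of the integers $\ell$ with $b_j<\ell\le2b_j$. For each such $\ell$, choose a possible value
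$$z_\ell\in\big(r-(2\ell+1)/r,\ r-2\ell/r\big].$$
These values lie in $[r-1,r]$, are at least $1/r$ apart, and satisfy
$$e^{\ell}\le N'e^{-z_\ell^2/2}\le e^{2\ell+1}. \tag{3}$$

Under the source $P^*$, the components are i.i.d. For $\ell$ in band $j$, the statistic $z$ takes each of the values $\pm z_\ell$ with probability
$$p_\ell=\frac{e^{-z_\ell^2/2}}{30\,b_j}.$$
Otherwise $z=0$. In Example 2, any block with the required statistic may be emitted. By (3),
$$\sum_{\ell\text{ in bands}\le j}p_\ell\le\frac{je^{4b_j}}{10N'}\le re^{r-r^2/2}, \tag{4}$$
so $P^*$ is well defined.

### C. Essential Lemma for Analysis

For $\theta\in\mathbb R^N$, let $W_\theta=\prod_ie^{\theta_iz(x_i)-\psi(\theta_i)}$. Every member of the model class has a likelihood ratio of this form against the empty model.

*Lemma 3:* Under Condition 2, there is an event $\mathcal E$ with $P^*(\mathcal E)\ge1-e^{-D/10}$ such that:

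i) on $\mathcal E$, $L_{\rm Bayes}\le L_0-k\log(D/600)$;

ii) for every $\theta\in\mathbb R^N$ and $t>0$, $P^*(\mathcal E\cap\{W_\theta\ge t\})\le3/(2t)$.

*Proof:* See Appendix C. □

### D. Main Results for the Lower Bound

*Theorem 3:* Assume Condition 2, and take the prior and source above. For every two-step code and every $\sigma>0$,
$$P^*\{L_{\rm MDL}-L_{\rm Bayes}\ge k\log(D/600)-\sigma\}\ge1-\tfrac32e^{-\sigma}-e^{-D/10}.$$

*Proof:* If $L_{\rm MDL}<L_0-\sigma$, some listed $\lambda$ has likelihood ratio greater than $e^{\sigma+C(\lambda)}$. By Lemma 3, ii), the probability that this happens on $\mathcal E$ is at most
$$\tfrac32e^{-\sigma}\sum_\lambda e^{-C(\lambda)}\le\tfrac32e^{-\sigma}.$$
Now apply Lemma 3, i). □

The source does not depend on the code. The theorem therefore also applies to a random codebook shared by the encoder and decoder.

The reason for the gap is that the mixture collects a constant contribution from every band. A selected model can effectively use only one band, determined by its size. Earlier bands supply too few components to fill the model. In later bands, the likelihood ratios vary too widely for one description length to match them.

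*Theorem 4:* Under Condition 2, i), there is an absolute constant $c$ such that, for all $1\le k\le N$,
$$\left|\frac{\Delta(N,k)}k-\log(1+\log^*N-\log^*k)\right|\le c .$$

*Proof:* The upper bound follows from Theorem 2 and Examples 1 and 2. For $D\ge D_0$, Theorem 3 with $\sigma=\log3$ gives $\Delta(N,k)\ge k\log(D/600)-\log3$. For $D<D_0$, use $\Delta(N,k)\ge0$. □

We finally return to covers. Let $c(N,k)$ be the infimum of the numbers $c>0$ with the following property. For every $g$ on $V=\{1,\dots,N\}$ of degree at most $k$ with $\|g\|=1$, there is a $u$ with $\|u\|\le1/2$ such that
$$F_g(y)\ge c^k\ \Longrightarrow\ M_u(y)\ge1\qquad\text{for all }y\in[0,\infty)^N.$$
If $y$ is restricted to $\{0,1/p\}^N$ for a fixed $p$, the theorem of [10] implies that an absolute constant suffices.

*Corollary 2:* For $D\ge D_0$,
$$D/600\le c(N,k)\le2e^{81}(1+D).$$

*Proof:* For the upper bound, rescale the function $u$ of Theorem 1.

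For the lower bound, use Example 1 with the prior parameters equal to $r$. Let $g$ be the prior on $m$, and put $y_i=e^{rx_i-r^2/2}$. On $\mathcal E$, we have $F_g(y)\ge(D/600)^k$. Each $y^U$ is some $W_\theta$, so
$$P^*(\mathcal E\cap\{M_u(y)\ge1\})\le\tfrac32\|u\|\le\tfrac34<P^*(\mathcal E).$$
Thus some $y$ has $F_g(y)\ge(D/600)^k$ and $M_u(y)<1$. □

## V. Discussion

Theorem 2 extends the $O(1)$ conclusion of [4] for the classes considered here. After the first step of the code is redesigned, one bound holds for every prior and sequence. In both examples it also holds for every sample size. Any individual-sequence regret bound for a sparse Bayes mixture therefore transfers to a two-step code with the stated additive loss. Theorem 3 shows that the remaining dependence on the number of candidates cannot be removed.

The results concern orders of growth. The numerical constants are large, and no efficient construction of the codebook is claimed. When $D$ is bounded, Theorem 4 gives only $\Delta(N,k)=O(k)$. The source in Theorem 3 depends on $N$ and $k$ and lies outside the model class. We have not determined the price for sources inside the class.

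## VI. Conclusion

For variable selection with Gaussian components, or Bernoulli components of even length at least $4\log^2N$, the worst-case price of two-step coding is $\log(1+\log^*N-\log^*k)+O(1)$ nats per parameter. Open problems include efficient constructions and regression with correlated variables, where the likelihood does not factorize.

## Appendix A
## The Proof of Lemma 1

Discard the sets with more than $h$ elements. If no weight remains, take $u=0$. Otherwise rescale so that $\|g\|=1$.

Consider $y$ with $|\operatorname{supp}y|\le h$ and $F=F_g(y)>0$. Call $A$ *relevant* if $\rho(A)\ge2^{-h-1}$. The relevant sets have total posterior probability at least $1/2$. Let $H(y)$ be their union. Round their probabilities down to powers of two, and replace the other probabilities by zero. The resulting *pattern* $\bar\rho$ has total mass at least $1/4$.

*Random weights.* Let $K=32h^2$, and let the $\xi_A$ be independent and uniform on $(0,1)$. Define
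$$u_1(A)=g(A)\min\{K/\xi_A,\ 2^{h+1}\}.$$
Then
$$E\|u_1\|\le K\{1+(h+1)\log2\}\le96h^3.$$
If $\xi_A\le K\bar\rho(A)$ for some $A$, then $A$ is relevant and $u_1(A)y^A\ge F$. We say that a pattern *fails* if there is no such $A$. A fixed pattern fails with probability at most $e^{-K/4}\le2^{-11h^2}$.

Fix $H$ with $|H|\le h$. Among the vectors with $H(y)=H$, the pattern is determined by the inequalities
$$\rho(A)\ge2^{-i},\qquad A\subseteq H,\quad g(A)>0,\quad 0\le i\le h+1 .$$
These define at most $(h+2)2^h$ half-spaces in the variables $(\log y_v)_{v\in H}$ and $\log F$. By the standard count for hyperplane arrangements [8], $q$ half-spaces in $\mathbb R^d$ have at most $(q+1)^d$ membership patterns. There are therefore at most $2^{6h^2}$ patterns for $H$.

Call $H$ *bad* if one of its patterns fails. This has probability at most $2^{-5h^2}$.

*Repair.* Put $u_0=2^{-h}Tg$, so that $\|u_0\|\le1$.

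Consider sequences $A_1,\dots,A_h$ of sets of positive weight whose union has at most $h$ elements. Put $B_j=A_j\cap(A_1\cup\dots\cup A_{j-1})$, and give the sequence the weight
$$\prod_{j=1}^h\frac{g(A_j)}{(Tg)(B_j)}.$$
Given the earlier sets, the $j$th factor sums over $A_j$ to at most $2^h$, since each possible $B_j$ contributes at most one. Let $\omega(H)$ be the total weight of the sequences with union $H$. Then $\|\omega\|\le2^{h^2}$. Define
$$u_2(H)=2^{2h^2}\omega(H)\mathbf 1\{H\text{ is bad}\}.$$
We have $E\|u_2\|\le1$.

Suppose that $M_{u_0}(y)<F$ and $M_{u_1}(y)<F$. Then $H=H(y)$ is bad, and $(Tg)(B)y^B<2^hF$ for every $B$. Choose relevant sets $A_1,\dots,A_h$ with union $H$, allowing repetitions. Since $(Tg)(B_1)y^{B_1}=1$,
$$\omega(H)y^H\ge\prod_{j=1}^h\frac{g(A_j)y^{A_j}}{(Tg)(B_j)y^{B_j}}\ge\frac{(2^{-h-1}F)^h}{(2^hF)^{h-1}}=2^{-2h^2}F .$$
Thus $M_{u_2}(y)\ge F$.

Every realization of $u=u_0+u_1+u_2$ therefore satisfies the required inequality for all $y$. Some realization has $\|u\|\le96h^3+2\le100h^3$. □

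## Appendix B
## The Proof of Lemma 2

Rescale so that $\|g\|=1$, the zero case being trivial. All sets $S$ below have $g(S)>0$. Put $n_i=sw^i$ for $i\ge0$, and $\gamma=16k\log(ew)/w$.

*Maximized likelihoods.* For a finite set $H$ and $\zeta\in(0,\infty)^H$, put
$$G_H(\zeta)=\sum_Sg(S)\zeta^{S\cap H}.$$
A *batch* is a nonempty sequence $\beta=(S_1,\dots,S_b)$. Define
$$\nu_H(\beta)=\sup_\zeta\prod_{j=1}^b\frac{g(S_j)\zeta^{S_j\cap H}}{G_H(\zeta)} .$$

For fixed $\zeta$, the product is a probability distribution on batches of length $b$. Its factor involving $\zeta$ depends on the batch only through the number of occurrences of each $v\in H$. The batches with any given vector of counts therefore have total $\nu_H$-weight at most one. The counts sum to at most $kb$, so
$$\sum_{\beta\text{ of length }b}\nu_H(\beta)\le\binom{|H|+kb}{|H|}. \tag{5}$$

*Definition of $\Gamma$.* For batches $\beta_1,\dots,\beta_i$, let $H_l$ be the union of all sets in the first $l$ batches, with $H_0=\emptyset$. We call this list a *record of depth $i$* if:

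a) each $\beta_l$ has length at most $n_l$, and $\beta_i$ has length exactly $n_i$;

b) within each $\beta_l$, the sets $S\setminus H_{l-1}$ at different positions are disjoint.

If the total length is $R$, give the record the weight
$$e^{-\gamma(R-1)}\prod_{l=1}^i\nu_{H_{l-1}}(\beta_l).$$
Let $\Gamma(U)$ be the total weight of the records, of all depths, whose union is $U$.

*The total weight.* We have $|H_{l-1}|\le2kn_{l-1}$. For a fixed length of $\beta_l$, the right side of (5) is therefore at most
$$\{e(1+w/2)\}^{2kn_{l-1}}\le(ew)^{2kn_{l-1}}.$$
Summing over the batches, from last to first, gives at most $(ew)^{4kn_{i-1}}$. The number of choices of lengths is at most
$$\prod_{1\le l<i}n_l\le e^{2n_{i-1}}\le(ew)^{2kn_{i-1}}.$$
Finally, $R-1\ge n_i/2$ gives $e^{-\gamma(R-1)}\le(ew)^{-8kn_{i-1}}$. Hence
$$\|\Gamma\|\le\sum_{i\ge1}(ew)^{-2kn_{i-1}}\le\sum_{i\ge1}e^{-2si}\le e^{-s}.$$

*The value at $y$.* Write $F=F_g(y)$. We may assume that
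$$F>Q\,F_{Tg}(y_H)\qquad\text{whenever }|H|\le2ksw^{kw}. \tag{6}$$
We must show that $F_\Gamma(y)\ge F$.

Define a measure on $V$ by $\mu(B)=\sum_S\rho(S)|S\cap B|$. Its total mass is at most $k$.

Generate a random record as follows. During batch $l$, let $B$ be the union of the sets already drawn in that batch, with $H_{l-1}$ removed. Draw the next set from $\rho$ conditioned on $S\cap B=\emptyset$, and update $B$. If the batch has reached length $n_l$, stop the whole process. Otherwise, if $\mu(B)>1/w$, close this batch and begin the next.

Every draw is made with $\mu(B)\le1/w$, so its conditioning event has probability at least $1-1/w$. The final sets $B$ of the closed batches are disjoint, and each has measure greater than $1/w$. Fewer than $kw$ batches are therefore closed. The process stops with a record of depth $i\le kw$, and $|H_i|\le2kn_i\le2ksw^{kw}$.

The first draw is unconditioned. Thus a particular record has probability at most
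$$(1-1/w)^{-(R-1)}\prod\rho(S), \tag{7}$$
where the product runs over its $R$ entries.

For a record of positive probability, $y$ is positive on $H_i$. Take $\zeta=y|_{H_{l-1}}$ in each supremum. By b),
$$\nu_{H_{l-1}}(\beta_l)\,y^{H_l\setminus H_{l-1}}\ge\prod_{S\text{ in }\beta_l}\frac{\rho(S)F}{G_{H_{l-1}}(y)} .$$
For the very first entry, the denominator is $G_\emptyset=1$. For every other entry, (6) gives
$$G_{H_{l-1}}(y)\le F_{Tg}(y_{H_{l-1}})<F/Q.$$
The record therefore contributes at least
$$F\,(Qe^{-\gamma})^{R-1}\prod\rho(S)$$
to $F_\Gamma(y)$. Since $Qe^{-\gamma}\ge e^{2/w}\ge(1-1/w)^{-1}$, (7) shows that this is at least $F$ times the probability of the record. Summing over records gives $F_\Gamma(y)\ge F$. □

## Appendix C
## The Proof of Lemma 3

*The event $\mathcal E$.* For each of the $k$ groups $I$, put
$$Y_I=\frac1{N'}\sum_{i\in I}e^{z(x_i)^2/2}\mathbf 1\{z(x_i)>0\}.$$
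Its mean is $J/30$. By (3), its variance is at most $(J/30)e^{-b_1}$. Chebyshev's inequality shows that all $Y_I\ge J/60$, except with probability at most $120ke^{-b_1}/J$.

For $1\le j\le J$, let $N_j$ count the components whose statistic is $\pm z_\ell$ with $\ell$ in a band at most $j$. By (4) and $N\le2kN'$, its mean is at most $kJe^{4b_j}$. Markov's inequality shows that all $N_j\le e^{5b_j}$, except with probability at most $kJ^2e^{-b_1}$.

Let $\mathcal E$ be the event that both sets of inequalities hold. Since $b_1=J+k$,
$$P^*(\mathcal E^c)\le(120+J^2)e^{-J}\le e^{-D/10}$$
when $D_0$ is large.

*Proof of i).* For $\theta,z\in[r-1,r]$, (2) gives $\theta z-\psi(\theta)\ge z^2/2-1/2$. Therefore, on $\mathcal E$,
$$e^{L_0-L_{\rm Bayes}}\ge\prod_Ie^{-1/2}Y_I\ge(J/100)^k\ge(D/600)^k .$$

*Proof of ii).* Fix $\theta$. Define measures on the values of $z$ by
$$\nu_i(z)=P^*(z)e^{\theta_iz-\psi(\theta_i)},$$
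and let $\nu$ be their product. Then
$$t\,P^*(\mathcal E\cap\{W_\theta\ge t\})=\int_{\mathcal E}\frac t{W_\theta}\mathbf 1\{W_\theta\ge t\}\,d\nu . \tag{8}$$
The integrand is at most one. We show that the integral is at most $3/2$.

Call $i$ *active* if $|\theta_i|>r/4$, and let $R$ be the number of active indices. For an inactive index, (2), (4), and $2(\cosh a-1)\le a^2e^{|a|}$ give
$$E^*e^{\theta_iz}\le1+\theta_i^2r^3e^{r-r^2/4}\le1+\theta_i^2/4\le e^{\psi(\theta_i)}.$$
Hence $\nu_i$ has mass at most one.

For an active index, the values with $\theta_iz\le0$ have total $\nu_i$-mass at most $e^{-r^2/64}\le1/10$. Say that the index *lies in band $j$* if its value is $\operatorname{sign}(\theta_i)z_\ell$ for some $\ell$ in band $j$. By (2), each such value has mass at most
$$\frac e{30b_j}\le\frac1{10b_j}.$$
Each band thus has mass at most $1/10$, and $\nu_i$ has total mass at most $(J+1)/10\le J$.

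Let $j\le J$ be the least index with $R<e^{6b_j}$, and put $j=J+1$ if there is none. We divide (8) into two parts.

First consider the configurations in which some active index lies in a band above $j$. These occur only if $j<J$. Fix that index $i$ and all other coordinates. As $\ell$ varies, the values of $\log W_\theta$ are at least $|\theta_i|/r\ge1/4$ apart. The integrand therefore sums over $\ell$ to at most $\sum_{a\ge0}e^{-a/4}<5$. Each of these values has $\nu_i$-mass at most $1/(10b_{j+1})$. Integrating the other coordinates and summing over $i$ bounds this part by
$$\frac{RJ^{R-1}}{2b_{j+1}}\le\frac{(2J)^R}{2b_{j+1}}\le\frac{\exp(e^{7b_j})}{2b_{j+1}}\le\frac12 .$$

Next consider the configurations in which no active index lies above band $j$. On $\mathcal E$, at most $K$ active indices lie below band $j$, where $K=0$ if $j=1$ and $K=e^{5b_{j-1}}$ otherwise. Every other active index lies in band $j$ or has $\theta_iz\le0$. This part is therefore at most
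$$\sum_{a\le K}\binom Ra\Big(\frac J{10}\Big)^a\Big(\frac2{10}\Big)^{R-a}\le J^K\Big(\frac3{10}\Big)^R\le1 .$$
The last inequality is immediate for $j=1$. For $j>1$, it follows from $R\ge e^{6b_{j-1}}\ge K\log_2J$.

The two parts sum to at most $3/2$, which proves ii). □
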